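\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assu}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rema}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}

\title{A Sharp Smoothness Threshold for Oracle-Rate Proximal Learning\\ of Conditional Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proxy variables make it possible to learn how a treatment effect varies with covariates when some confounders go unrecorded. Existing guarantees that such a learner attains the oracle rate require fast estimates of bridge functions, which solve ill-posed inverse problems. We construct a learner that attains the oracle rate for kernel classes without any condition on the rate of bridge estimation or the degree of ill-posedness. Our model covers categorical proxies, as well as continuous proxies that enter the bridges smoothly. With $d$ covariates, $d/4$ derivatives of the bridges in the covariates always suffice, and we find the exact threshold, which is lower. Below the threshold the oracle rate is impossible even with binary proxies, and we determine the minimax exponent there as well.
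\end{abstract}

\section{Introduction}

Decisions about whom to treat rest on the conditional average treatment effect (CATE), the mean effect among units with given covariates. In an observational study the covariates may miss part of the confounding. Proximal causal inference restores identification by means of two proxies for the missing confounder and two associated \emph{bridge functions}, $h^*$ and $q^*$ \citep{miao,cui}. The P-learner of \citet{sc} estimates the bridges, inserts them into a doubly robust score, and regresses that score on the covariates. Their Theorem~1 concerns a kernel with eigenvalue decay $j^{-1/p}$ and a CATE with source exponent $\beta$. It states that the squared error is of the oracle order
\begin{equation}\label{eq:oracle}
n^{-(1-2\beta)/(p+1-2\beta)}=n^{-2g/(2g+1)},\qquad g=\frac{1-2\beta}{2p},
\end{equation}
provided that both bridges are estimated with $L_2$ error $o(n^{-1/4})$.

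We replace this proviso by a smoothness condition that cannot be improved. Suppose that the bridges have H\"older smoothness $ds$ and $dt$ in the $d$ covariates, where $s\le t$, and that they depend on the proxies as in Assumption~\ref{a:bridge} below. If $s\ge1/4$, we attain \eqref{eq:oracle} for every $(p,\beta)$. If $s<1/4$, we attain it when
\begin{equation}\label{eq:threshold}
2s(2g+1)>g+(s-t+2st)_+ .
\end{equation}
When this inequality is reversed, no estimator attains \eqref{eq:oracle} for a Sobolev kernel, and the minimax squared error is $n^{-4sg/\{g+(s-t+2st)_+\}+o(1)}$.

\subsection{Bridge Functions and Ill-Posedness}

A bridge function is obtained by inverting a conditional expectation, so the accuracy with which it can be learned depends on the strength of the proxies. Even with perfect proxies, the optimal $L_2$ rate for a function of smoothness $ds$ is $n^{-s/(2s+1)}$, and an error of $o(n^{-1/4})$ calls for $s>1/2$. Weak proxies make matters worse. In the model studied here, $q^*$ admits no uniformly consistent estimator at any level of smoothness (Section~\ref{sec:example}).

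Our learner therefore never settles on a single pair of bridges. It keeps many candidate pairs and lets each of them nominate a CATE. A coarser and smaller collection of pairs then chooses among the nominees, and this is repeated until one nominee remains. Coarse pairs are adequate in the later rounds because only a short list is left to choose from.

\subsection{Previous Work}

Two-stage CATE learners with oracle guarantees were developed under unconfoundedness by \citet{nw} and \citet{kennedy}. In that setting, \citet{kbrw} found the pointwise minimax rate, under conditions on the covariate distribution, and \citet{ln} found the global one. In our notation their oracle threshold is $s+t\ge g/(2g+1)$.

With proxies, the closest results after \citet{sc} are those of \citet{ykt} and \citet{bozkurt}. The former bound the error of a series learner by an oracle term plus the second-order bias of the score, and use bridge rates that deteriorate with ill-posedness. The latter avoid recovering the bridges, at the price of a first-order remainder: the smaller of the two projected errors. Rates for projected errors in turn rely on conditions under which the conditional expectation operator can be learned or approximated \citep{dikkala}. For scalar targets, \citet{kmu} dispense with uniqueness of the bridges, and \citet{bennett} need a source condition on only one of them. We assume neither a source condition on the bridges nor any regularity of the operator. We are not aware of an earlier sharp threshold for the proximal CATE.

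Several of our tools are borrowed. Estimation by pairwise tests goes back to \citet{lecam}. We use the selection rule of \citet{birge}, with block voting in the spirit of \citet{lm}. Averaged stochastic descent--ascent is analyzed by \citet{njls} and applied to conditional expectations by \citet{dai}. Discarding pairs of resolution levels beyond a hyperbola is a device of \citet{robins08}, and fitting two nuisances on separate samples is one of \citet{nr}. Our lower bound uses mixtures as in \citet{robins09} and \citet{kbrw}, combined with Assouad's lemma as in \citet{bkk}. What we add is the sequence of nominating rounds, the analysis in Proposition~\ref{prop}, and the least favorable proximal models.

\section{CATE Estimation without Recovering the Bridges}

\subsection{Setup}

We observe independent copies of $O=(Y,A,X,Z,W)\sim P$, with treatment $A\in\{0,1\}$, covariates $X\in[0,1]^d$ and proxies $Z,W$. The confounder $U$ is not observed. The target is $\tau^*(x)=\E[Y(1)-Y(0)\mid X=x]$.

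\begin{assu}\label{a:id}
We have $Y=Y(A)$, $0<P(A=1\mid U,X)<1$, and
\[
Y\perp Z\mid U,X,A,\qquad W\perp(Z,A)\mid U,X,\qquad (Y(0),Y(1))\perp A\mid U,X .
\]
For almost every value of $(A,X)$, no nonzero square-integrable function of $U$ has conditional mean zero given $Z$, or given $W$. There are functions $h^*,q^*$ with
\begin{equation}\label{eq:bridge}
\E[Y-h^*(W,A,X)\mid Z,A,X]=0,\qquad \E[\one\{A=a\}q^*(Z,a,X)\mid W,X]=1\quad(a=0,1).
\end{equation}
\end{assu}

These are the identifying conditions used by \citet{sc}. They imply $\E[Y(a)\mid U,X]=\E[h^*(W,a,X)\mid U,X]$ \citep{miao,cui}. Hence the scores
\[
\Gamma_a(h,q)=h(W,a,X)+\one\{A=a\}\,q(Z,a,X)\{Y-h(W,a,X)\},\qquad \Gamma=\Gamma_1-\Gamma_0,
\]
satisfy $\E[\Gamma(h^*,q^*)\mid X]=\tau^*(X)$. The regret of $\tau$ for predicting this score under squared loss is $R(\tau)=\int(\tau-\tau^*)^2dP_X$.

\begin{assu}\label{a:bound}
$|Y|\le M$, and $X$ has a density, otherwise unknown, with values in $[1/M,M]$.
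\end{assu}

\begin{assu}\label{a:cate}
A known continuous kernel, with reproducing kernel Hilbert space $\mathcal C$, has eigenpairs $(\sigma_j,e_j)$ in $L_2(P_X)$ with $0<\sigma_j\le Mj^{-1/p}$. Moreover $\tau^*=\sum_j\tau_je_j$ with $\sum_j\sigma_j^{2\beta-1}\tau_j^2\le M^2$. Here $0<p<1$ and $0\le\beta<1/2$.
\end{assu}

This is the CATE class of \citet{nw} and \citet{sc}, without their requirement of uniformly bounded eigenfunctions. The next condition takes the place of their nuisance rates. We write $C^r$ for the H\"older space of order $r$, defined through derivatives of order less than $r$.

\begin{assu}\label{a:bridge}
There are known maps $\phi,\psi$ from the proxy spaces into the unit ball of $\ell_2$, and numbers $s_h,s_q>0$ and $\nu>1/2$, such that some solution of \eqref{eq:bridge} has the form
\[
h^*(w,a,x)=\ip{\eta^h_a(x)}{\phi(w)},\qquad q^*(z,a,x)=\ip{\eta^q_a(x)}{\psi(z)},
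\]
with coordinates satisfying $\|\eta^h_{aj}\|_{C^{ds_h}}\le Mj^{-\nu-s_h}$ and $\|\eta^q_{aj}\|_{C^{ds_q}}\le Mj^{-\nu-s_q}$.
\end{assu}

For categorical proxies this says only that the bridges are H\"older in $x$. With weighted Fourier features, it covers bounded continuous proxies when the bridges have a large enough finite number of proxy derivatives, each H\"older in $x$. The bridges need not be unique. The proxies may be arbitrarily weak, and their law may vary arbitrarily roughly with $x$.

Let $\mathcal P$ be the set of laws satisfying Assumptions~\ref{a:id}--\ref{a:bridge}. Constants $c,C$ depend only on the parameters of $\mathcal P$ and on fixed tuning constants. The norm $\|\cdot\|_2$ refers to Lebesgue measure.

\subsection{A Tournament for Proximal CATEs}\label{sec:tournament}

If $s_h$ and $s_q$ both exceed $1/4$, we tune the method as though both were $1/4$. Assumption~\ref{a:bridge} then still holds, with a larger constant. With this convention put
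\[
s=\min(s_h,s_q)\le\tfrac14,\quad t=\max(s_h,s_q),\quad \Delta=(s-t+2st)_+,\quad
\rho_0=\frac g{2g+1},\quad \rho_1=\frac{2sg}{g+\Delta}.
\]
Condition \eqref{eq:threshold} reads $\rho_1>\rho_0$. It holds when $s=1/4$, since then $\Delta\le1/8$. We aim at the accuracy $\epsilon$ given by
\begin{equation}\label{eq:tuning}
0<\rho\le\rho_0,\qquad \rho<\rho_1,\qquad \epsilon=n^{-\rho},\qquad K_*=\epsilon^{-1/g}.
\end{equation}
The method has three further constants, fixed in the proofs: a small $\delta>0$, an integer $T>t/\delta$, and a large $C_0$.

We read the data in independent batches of Poisson(1) size, and write $\Pi\varphi$ for the sum of a function $\varphi$ over a batch $\Pi$. There will be $T+1$ rounds, each using $3n$ fresh batches. A sample of size $6(T+1)n$ supplies them except with probability $e^{-cn}$, and on that event we return zero. As $T$ is constant, this relabeling of the sample size affects only constants.

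A \emph{pilot} is any pair $(h_0,q_0)$ having the form and obeying the bounds in Assumption~\ref{a:bridge}. It is \emph{$\Lambda$-accurate at scale $k$} if its coefficient vectors are within $\Lambda k^{-s_h}$ of $\eta^h_a(x)$ and within $\Lambda k^{-s_q}$ of $\eta^q_a(x)$ in $\ell_2$, for all $a$ and $x$.

Given a pilot and an integer $K$ that is a $d$th power, two distinct candidates $\tau_1,\tau_2$, bounded by $2M$, play a \emph{match} as follows. Set
\[
D=\|\tau_1-\tau_2\|_2,\qquad f=(\tau_1-\tau_2)/D,\qquad \bar\tau=(\tau_1+\tau_2)/2,\qquad d\pi=(1+f^2)\,dx .
\]
Divide $[0,1]^d$ into $K$ equal cubes, and cut each cube into $\lceil K\pi(\text{cube})\rceil$ \emph{blocks} of $\pi$-measure at most $1/K$. Since $\pi$ has total mass $2$, there are at most $3K$ blocks. For each block $G$, Algorithm~\ref{alg:block} provides an estimate $\hat\theta_G$ of
\[
\theta_G=\E\big[\one_G(X)f(X)\{\tau^*(X)-\bar\tau(X)\}\big].
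\]
Clip each $\hat\theta_G$ to $[-MD/K,MD/K]$ and add up the results. The winner is $\tau_1$ if the sum is positive and $\tau_2$ otherwise.

In a finite list of candidates every pair plays once. The \emph{radius} of a candidate is its largest $\|\cdot\|_2$-distance to a candidate that beats it, or zero if there is none. The pilot \emph{nominates} a candidate of smallest radius.

\begin{alg}[Tournament learner]\label{alg:main}\leavevmode
\begin{description}
\item[Step 1.] Let $K_j=K_*^{j/T}$ for $0\le j\le T$, and $K_{T+1}=K_*$. Take a list $\mathcal L_{T+1}$ of at most $e^{CK_*}$ functions, bounded by $2M$, that approximates every CATE in the model to within $C\epsilon$ in $\|\cdot\|_2$. For $1\le j\le T$, take a set $\mathcal N_j$ of at most $e^{CK_j}$ pilots such that, whatever the true bridges, one of them is $1$-accurate at scale $K_j$. Let $\mathcal N_0=\{(0,0)\}$.
\item[Step 2.] For $j=T,T-1,\dots,0$, draw fresh batches and let $K$ be the smallest $d$th power that is at least $C_0K_{j+1}$. Each pilot in $\mathcal N_j$ nominates a member of $\mathcal L_{j+1}$. The nominees form $\mathcal L_j$.
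\item[Step 3.] Return the only member $\hat\tau$ of $\mathcal L_0$.
\end{description}
\end{alg}

The sets in Step 1 do not depend on $P$ and are constructed in Appendix~\ref{app:upper}.

\subsection{Fitting the Nuisance Components}

Within a block we correct the pilot at many resolutions at once, and then average the usual doubly robust score. The corrections are designed only to make the bias of that one average small.

\begin{alg}[Block estimate]\label{alg:block}\leavevmode
\begin{description}
\item[Step 1.] For $m=2^{jd}$, $0\le j\le\lceil 2\log_2(n)/(ds)\rceil$, divide the cube containing $G$ into $m$ equal subcubes. Cut their intersections with $G$, as above, into at most $2m$ pieces in total, each of $\pi$-measure at most $1/(Km)$. Each $m$ gives one \emph{level} for $h$ and one for $q$; call the two sets of levels $I_h$ and $I_q$. For a level $i$ with count $m_i$, and with $s_i=s_h$ or $s_q$ accordingly, put
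\[
k_i=Km_i,\qquad \omega_i=n^{-3\delta}\epsilon\,k_i^{2s_i}.
\]
The level is \emph{low} if $k_i\le n$ and \emph{high} otherwise. For $i\in I_h$ define the feature vector
\[
\Phi_i=\sqrt{m_i/\omega_i}\;\big(\one\{X\in S\}\,\mathsf p_S(X)\otimes\phi(W)\big)_{S},
\]
where $S$ runs over the pieces. The vector $\mathsf p_S$ lists the monomials of degree less than $dt$, in coordinates that map the subcube containing $S$ onto $[0,1]^d$. For $i\in I_q$ use $\psi(Z)$ in place of $\phi(W)$.

\item[Step 2.] Fix an arm $a$. For a coefficient vector $u=(u_i)=(u_h,u_q)$, let $h_u=h_0+\sum_{i\in I_h}\ip{u_i}{\Phi_i}$ and $q_u=q_0+\sum_{l\in I_q}\ip{u_l}{\Phi_l}$. Call a pair of levels, one from each set, an \emph{edge} if $\omega_i\omega_l\le n^\delta$. Obtain $\tilde\Gamma(u)$ from $\Gamma_a(h_u,q_u)$ by deleting the terms $-\one\{A=a\}\ip{u_i}{\Phi_i}\ip{u_l}{\Phi_l}$ for all pairs that are not edges. With $F=K\one_G(X)f(X)$ and $u^0=0$, iterate
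\[
u^r=u^{r-1}-\frac1n\Pi_r\Big[F\,\big(\nabla_{u_h}\tilde\Gamma,\,-\nabla_{u_q}\tilde\Gamma\big)(u^{r-1})\Big],\qquad r=1,\dots,n .
\]
Let $\hat u$ be the average of $u^0,\dots,u^{n-1}$ with all high levels set to zero. Repeat on the next $n$ batches to obtain an independent copy $\hat u'$. Use $\hat h=h_{\hat u}$ and $\hat q=q_{\hat u'}$ in arm $a$.

\item[Step 3.] After doing this for both arms, return
$\hat\theta_G=n^{-1}\sum_{r=2n+1}^{3n}\Pi_r\big[\one_Gf\{\Gamma(\hat h,\hat q)-\bar\tau\}\big]$.
\end{description}
\end{alg}

High levels have more pieces than there are observations. They allow the recursion to learn from the rare pairs of observations that share a piece, but they are too noisy to be kept in the score.

\section{Oracle Bound and Its Sharpness}

The main technical step is a guarantee for a single block.

\begin{prop}\label{prop}
Suppose Assumptions~\ref{a:id}, \ref{a:bound} and \ref{a:bridge} hold, and let $\rho$ satisfy \eqref{eq:tuning}. There is a $\delta>0$, depending only on $(s,t,g,\rho)$, with the following property. Fix $C_1$. If $K\le C_1K_*$ and the pilot is $n^\delta$-accurate at scale $K$, then for all large $n$,
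\[
\E|\hat\theta_G-\theta_G|\le C\epsilon/K ,
\]
uniformly over the law, the pilot, the two candidates and the block.
\end{prop}

Appendix~\ref{app:prop} contains the proof. Different blocks use independent data, so the proposition yields matches that err with probability $e^{-cK}$. This is enough to search a list of exponential size, and it leads to our main result.

\begin{thm}\label{thm:upper}
For every $\rho$ as in \eqref{eq:tuning}, Algorithm~\ref{alg:main} with suitable $\delta,T,C_0$ satisfies $\sup_{P\in\mathcal P}\E R(\hat\tau)\le Cn^{-2\rho}$. In particular, if $\rho_1>\rho_0$, as is the case whenever $\min(s_h,s_q)\ge1/4$, the choice $\rho=\rho_0$ gives
\[
\sup_{P\in\mathcal P}\E R(\hat\tau)\le C\,n^{-(1-2\beta)/(p+1-2\beta)} .
\]
If $\rho_1\le\rho_0$, every exponent below $2\rho_1$ is attained.
\end{thm}

Neither the threshold nor the exponent can be improved.

\begin{thm}\label{thm:lower}
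Fix any $d,p,\beta,s_h,s_q,\nu$ as above, and take the periodic Sobolev kernel with Fourier coefficients $(1+|j|^2)^{-d/(2p)}$, $j\in\mathbb Z^d$. Suppose that each of $\phi,\psi$ takes two linearly independent values, and that $M$ is sufficiently large. Then for all large $n$,
\[
\inf_{\hat\tau}\sup_{P\in\mathcal P}\E R(\hat\tau)\ge c\,n^{-2\min(\rho_0,\rho_1)} .
\]
The bound holds already for uniform $X$ and binary $Y,U,Z,W$.
\end{thm}

The theorems are proved in Appendices~\ref{app:upper} and \ref{app:lower}. For equally smooth bridges, \eqref{eq:threshold} becomes
\[
s>s^*(g)=\frac{g}{2g+1+\sqrt{4g^2+2g+1}},\qquad\text{where}\quad \frac g{4g+2}<s^*(g)<\min\Big(\frac14,\frac g{2g+2}\Big).
\]
Table~\ref{tab} compares this with the conditions behind earlier analyses. For the comparison we grant those analyses the regression rate $n^{-s/(2s+1)}$ for both bridges, as if there were no ill-posedness. Our threshold is still lower for every $g$.

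\begin{table}[ht]
\centering
\caption{Smoothness needed for the oracle rate when $s_h=s_q=s$. The first three rows assume that the bridges are estimated at the regression rate.}\label{tab}
\medskip
\begin{tabular}{llc}
\toprule
Requirement & Condition & At $g=1$\\
\midrule
Both errors $o(n^{-1/4})$ \citep{sc} & $s>1/2$ & $0.500$\\
Smaller error of oracle order \citep[cf.][]{bozkurt} & $s\ge g$ & $1.000$\\
Product of errors of oracle order \citep[cf.][]{ykt} & $s\ge g/(2g+2)$ & $0.250$\\
Theorems~\ref{thm:upper} and \ref{thm:lower}, any ill-posedness & $s>s^*(g)$ & $0.177$\\
\bottomrule
\end{tabular}
\end{table}

The theorems also show what proxies cost relative to unconfoundedness. The threshold $s^*(g)$ is strictly above the unconfounded value $g/(4g+2)$. Moreover, a smooth bridge compensates only partly for a rough one: if $s<g/(4g+2)$, the oracle rate is out of reach however large $t$ is.

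\begin{rema}
Assumption~\ref{a:cate} enters Theorem~\ref{thm:upper} only through the list $\mathcal L_{T+1}$. The theorem therefore holds for any known CATE class with $L_2$ metric entropy $O(\epsilon^{-1/g})$, such as a H\"older ball of order $dg$.
\end{rema}

\section{An Illustrative Example}\label{sec:example}

Let $U=W$ and $Z$ take the values $\pm1$. For $|\xi|\le1/8$ and $|\vartheta|\le1/4$, let
\begin{equation}\label{eq:example}
P(A=a,W=w,Z=z\mid X)=\tfrac18\{1+\xi wz+(1-a)\vartheta\xi w\}.
\end{equation}
Then $P(W=w\mid X)=(2+\vartheta\xi w)/4$, and summing over $z$ shows that $q^*=2+(2a-1)\vartheta z$ solves \eqref{eq:bridge}. In each arm the covariance of the proxies is $\xi$. So if $\xi\ne0$, completeness holds and this solution is unique.

First take $\xi=1/n$, $\vartheta=\pm1/4$, and an outcome that is pure noise. The two laws of the sample have total variation distance tending to zero, while the two bridges $q^*$ differ by $1/2$ everywhere. Thus no estimator of $q^*$ is uniformly consistent over $\mathcal P$, let alone at rate $n^{-1/4}$. Theorem~\ref{thm:upper} holds uniformly all the same.

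The example also gives an informal account of the exponent. Let $\xi(x)$ have constant size and a random sign on each of $k$ small cells. Let $\vartheta(x)$ have size $K^{-t}$ and an unknown sign on each of $K$ larger cells, and put $h^*\approx ak^{-s}\xi w$. The CATE then has size $k^{-s}K^{-t}$ and the sign of $\vartheta$. Only pairs of observations in a common small cell carry information about this sign. A large cell contains about $n^2/(kK)$ such pairs, each with information $K^{-2t}$, so the sign is hidden when $k\approx n^2K^{-1-2t}$. The resulting error is $n^{-2s}K^{s-t+2st}$. Maximizing it over $K$, subject to the CATE having size at most $K^{-g}$, gives $n^{-\rho_1}$. Appendix~\ref{app:lower} makes this rigorous.

\section{Discussion and Extensions}

In the model $\mathcal P$, the oracle rate for the proximal CATE is governed by the smoothness of the bridges, and it can be reached when the bridges themselves cannot be learned. Our hypotheses and those of \citet{sc} are not nested, since theirs allow bridges of any form for which fast estimators happen to be available.

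Some questions remain open. At and below the threshold, our bounds match in the exponent but not up to constants. The learner uses the parameters of $\mathcal P$, although lower bounds on $s_h$ and $s_q$ that satisfy \eqref{eq:threshold} are enough for the oracle rate. It also enumerates exponentially large nets, so it shows what is statistically attainable and is not meant for direct use. Finally, the threshold may be different for bridges that are rough in continuous proxies, or when the law of the proxies is known to vary smoothly with the covariates.

\begin{thebibliography}{99}\small
\bibitem[Bennett et~al.(2023)]{bennett} A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara. Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793, 2023.
\bibitem[Birg\'e(2006)]{birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.
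\bibitem[Bonvini et~al.(2023)]{bkk} M. Bonvini, E. H. Kennedy and L. J. Keele. Minimax optimal subgroup identification. arXiv preprint, 2023.
\bibitem[Bozkurt et~al.(2026)]{bozkurt} B. Bozkurt, A. Galashov, D. Meunier, Z. Shen, A. Gretton and H. Zenati. Doubly robust proxy causal learning with neural mean embeddings. arXiv:2605.09514, 2026.
\bibitem[Cui et~al.(2024)]{cui} Y. Cui, H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. \emph{J. Amer. Statist. Assoc.}, 119, 2024.
\bibitem[Dai et~al.(2017)]{dai} B. Dai, N. He, Y. Pan, B. Boots and L. Song. Learning from conditional distributions via dual embeddings. \emph{AISTATS}, 2017.
\bibitem[Dikkala et~al.(2020)]{dikkala} N. Dikkala, G. Lewis, L. Mackey and V. Syrgkanis. Minimax estimation of conditional moment models. \emph{NeurIPS}, 2020.
\bibitem[Kallus et~al.(2021)]{kmu} N. Kallus, X. Mao and M. Uehara. Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029, 2021.
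\bibitem[Kennedy(2023)]{kennedy} E. H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electron. J. Stat.}, 17, 2023.
\bibitem[Kennedy et~al.(2024)]{kbrw} E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.}, 52, 2024.
\bibitem[Kolmogorov and Tikhomirov(1961)]{kt} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. Ser. 2}, 17, 1961.
\bibitem[Le~Cam(1973)]{lecam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
\bibitem[Liu and Neykov(2026)]{ln} S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.
\bibitem[Lugosi and Mendelson(2020)]{lm} G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.}, 22, 2020.
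\bibitem[Miao et~al.(2018)]{miao} W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105, 2018.
\bibitem[Nemirovski et~al.(2009)]{njls} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.
\bibitem[Newey and Robins(2018)]{nr} W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
\bibitem[Nie and Wager(2021)]{nw} X. Nie and S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika}, 108, 2021.
\bibitem[Robins et~al.(2008)]{robins08} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 2008.
\bibitem[Robins et~al.(2009)]{robins09} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3, 2009.
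\bibitem[Sverdrup and Cui(2023)]{sc} E. Sverdrup and Y. Cui. Proximal causal learning of conditional average treatment effects. \emph{ICML}, 2023. arXiv:2301.10913.
\bibitem[Tsybakov(2009)]{tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Yang et~al.(2023)]{ykt} Y. Yang, A. K. Kuchibhotla and E. Tchetgen Tchetgen. Forster--Warmuth counterfactual regression: a unified learning approach. arXiv:2307.16798, 2023.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Write $x\ll y$ if $x\le Cn^{-c}y$ for some $c>0$. There are $O(\log n)$ levels, so this relation survives summation over levels or over pairs of levels. Put
\[
N=n/K,\qquad \kappa_i=\sqrt{k_i/n}\,/\,\omega_i,\qquad \delta_0=2s-\rho(1+\Delta/g)>0 .
\]
Since $\rho\le\rho_0$, we have $K_*\le n\epsilon^2$. Together with the definition of $\delta_0$, this gives
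\begin{equation}\label{eq:slack}
N^{-1/2}\le C\epsilon,\qquad n^{-2s}/\epsilon\le n^{-2s}K^{\Delta}/\epsilon\le Cn^{-\delta_0}.
\end{equation}

\subsection*{The weights}

We claim that, for $\delta$ small enough and $n$ large,
\begin{align}
&\kappa_i\ll1\ \text{ for low }i, &&\omega_i\ge n^\delta\ \text{ for high }i,\label{eq:w1}\\
&\kappa_i\kappa_l\ll1\ \text{ for every edge}, &&\kappa_i^2\kappa_l\ll\epsilon\sqrt N\ \text{ for every edge with $i$ high}.\label{eq:w2}
\end{align}
Because $s\le1/4$, a low level has $\kappa_i\le n^{3\delta-1/2}k_i^{1/2-2s}/\epsilon\le n^{3\delta-2s}/\epsilon$. A high level has $\omega_i\ge n^{2s-3\delta}\epsilon$. So \eqref{eq:w1} follows from \eqref{eq:slack}. It implies that no edge joins two high levels, and that $1/\omega_i\ll\sqrt n$ for every $i$.

Next take an edge, labeled so that $k_i\ge k_l$, and let $x=\epsilon k_i^sk_l^t$. The pair $(s_i,s_l)$ is $(s,t)$ or $(t,s)$, and the first choice makes both of the following products smallest. Hence
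\[
\omega_i\omega_l\ge n^{-6\delta}x^2,\qquad \omega_i^2\omega_l\ge n^{-9\delta}x^4/(\epsilon k_l^{2t}).
\]
The edge condition now gives $x\le n^{7\delta/2}$. Using $k_ik_l\le(x/\epsilon)^{1/s}$, we get
\[
\kappa_i\kappa_l\le n^{6\delta}\frac{\sqrt{k_ik_l}}{nx^2}\le n^{6\delta}x^{1/(2s)-2}\big(n^{-2s}/\epsilon\big)^{1/(2s)} .
\]
For the other bound, use $k_i=(x/\epsilon)^{1/s}k_l^{-t/s}$, $k_l\ge K$, and $\frac12+2t-\frac ts=\frac12-\frac ts(1-2s)\le0$. These give
\[
\frac{\kappa_i^2\kappa_l}{\epsilon\sqrt N}\le n^{9\delta}\frac{k_ik_l^{1/2+2t}K^{1/2}}{n^2x^4}
\le n^{9\delta}x^{1/s-4}\big(n^{-2s}K^{s-t+2st}/\epsilon\big)^{1/s}.
\]
Both powers of $x$ are nonnegative. By \eqref{eq:slack}, both right sides are at most $Cn^{O(\delta)-\delta_0/(2s)}$. This proves \eqref{eq:w2}, and we fix $\delta$ accordingly.

\subsection*{The features}

Let $d\mu=K\one_G(1+f^2)\,dP$. This measure has mass at most $M$, and each piece of level $i$ has mass at most $M/m_i$. Also $|F|\,dP\le d\mu$ and $F^2dP\le K\,d\mu$. For $\varphi\in L_2(\mu)$, the operator $\mu(\varphi\,\Phi_i\otimes\Phi_i)$ is block diagonal over pieces. Its block at $S$ has Hilbert--Schmidt norm at most
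\[
C(m_i/\omega_i)\,\mu(\one_S|\varphi|)\le C(\sqrt{m_i}/\omega_i)\|\one_S\varphi\|_{L_2(\mu)}.
\]
Since $\sqrt{m_i}/\omega_i=\sqrt N\kappa_i$, it follows that
\begin{equation}\label{eq:feat}
\|\mu(\Phi_i\otimes\Phi_i)\|_{\rm op}\le C/\omega_i,\qquad
\|\mu(\varphi\,\Phi_i\otimes\Phi_i)\|_{\HS}\le C\sqrt N\kappa_i\|\varphi\|_{L_2(\mu)} .
\end{equation}

Fix the arm $a$. We show that there is a deterministic $u^\circ$ such that, for $X\in G$,
\begin{equation}\label{eq:rep}
|h_{u^\circ}-h^*|+|q_{u^\circ}-q^*|\le Cn^{-2},\qquad \|u^\circ\|^2\ll\epsilon .
\end{equation}
Let $\eta$ be the $\ell_2$-valued coefficient function of $h^*-h_0$. Its coordinates have square-summable $C^{ds_h}$ norms. Its piecewise Taylor polynomial on the subcubes of level $i$, which have volume $1/k_i$, therefore has uniform error at most $Ck_i^{-s_h}$. At the finest level this error is at most $Cn^{-2}$.

Write the finest approximation as the coarsest one plus successive differences. Since $\sup_x\|\eta(x)\|\le n^\delta K^{-s_h}$, the term at level $i$ is a polynomial on each subcube with norm at most $Cn^\delta k_i^{-s_h}$. The squared coefficients of a scalar polynomial of bounded degree sum to at most $C$ times its squared $L_2([0,1]^d)$ norm. Applying this to each coordinate shows that the coefficient vector on each piece obeys the same bound. Hence
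\[
\|u_i^\circ\|^2\le 2m_i\cdot(\omega_i/m_i)\cdot Cn^{2\delta}k_i^{-2s_h}\le Cn^{-\delta}\epsilon .
\]
The same argument applies to $q^*-q_0$, which proves \eqref{eq:rep}.

\subsection*{The mean of the update}

The function summed in the recursion of Algorithm~\ref{alg:block} has the form $\mathsf b+\mathsf Ju$. Here $\mathsf b_i=Fc_i\Phi_i$, where the bounded function $c_i$ equals $1-\one\{A=a\}q_0$ on $I_h$ and $-\one\{A=a\}(Y-h_0)$ on $I_q$. For an edge $(i,l)\in I_h\times I_q$,
\[
\mathsf J_{il}=-\mathsf J_{li}^*=-F\one\{A=a\}\Phi_i\otimes\Phi_l,
\]
and all other blocks of $\mathsf J$ vanish. Define $B_{il}=-P[F\one\{A=a\}\Phi_i\otimes\Phi_l]$ for all $(i,l)\in I_h\times I_q$, and let $\tilde B$ retain only the edges. Then
\[
J=P\mathsf J=\begin{pmatrix}0&\tilde B\\-\tilde B^*&0\end{pmatrix}
\]
is skew-adjoint. By Cauchy--Schwarz and \eqref{eq:feat}, $\|B_{il}\|\le C(\omega_i\omega_l)^{-1/2}$. Therefore
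\begin{equation}\label{eq:ops}
\|B-\tilde B\|\ll1,\qquad \|J\|\le\sqrt n .
\end{equation}

The untruncated objective $L(u)=P[F\Gamma_a(h_u,q_u)]$ has the exact expansion
\begin{equation}\label{eq:expand}
L(u^\circ+z)=L(u^\circ)+\ip{\nabla L(u^\circ)}z+\ip{z_h}{Bz_q}.
\end{equation}
By \eqref{eq:bridge}, the component of $\nabla L(u^\circ)$ at $i\in I_h$ is $P[F\one\{A=a\}(q^*-q_{u^\circ})\Phi_i]$. At $l\in I_q$ it is $P[F\one\{A=a\}(h^*-h_{u^\circ})\Phi_l]$. So \eqref{eq:feat} and \eqref{eq:rep} give
\begin{equation}\label{eq:stat}
\|\nabla L(u^\circ)\|\le n^{-1},\qquad |L(u^\circ)-P[F\Gamma_a(h^*,q^*)]|\le Cn^{-2}.
\end{equation}
Let $b^\circ=P\mathsf b+Ju^\circ$. With $B$ in place of $\tilde B$, this vector would be $(\nabla_{u_h}L,-\nabla_{u_q}L)(u^\circ)$. Hence $\|b^\circ\|\ll\sqrt\epsilon$ by \eqref{eq:rep}, \eqref{eq:ops} and \eqref{eq:stat}.

\subsection*{The noise of the update}

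The iterates may be large in mean square, so we measure them in a weaker norm. For a square-integrable random vector $v$, put
\[
[v]=\|\E\,v\otimes v\|_{\HS}^{1/2}.
\]
This is the Schatten $4$-norm of the map $z\mapsto\ip vz$ into square-integrable random variables, so it obeys the triangle inequality. The following properties are immediate from the definition:
\begin{itemize}
\item $[v]=\|v\|$ for deterministic $v$, and $[Qv]\le\|Q\|[v]$ for a deterministic operator $Q$;
\item $\E\ip v{v'}^2=\ip{\E v\otimes v}{\E v'\otimes v'}_{\HS}\le[v]^2[v']^2$ for independent $v,v'$;
\item $[\sum_rv^r]^2\le\sum_r[v^r]^2$ for martingale differences $v^r$.
\end{itemize}
We also use that the Hilbert--Schmidt norm is monotone on positive operators, and that for a Poisson batch the vector $(\Pi-P)\varphi$ has mean zero and covariance $P(\varphi\otimes\varphi)$.

Pairing the second bound in \eqref{eq:feat} with $\E\,v_i\otimes v_i$ and taking the supremum over $\varphi$ gives
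\begin{equation}\label{eq:dual}
\big\|o\mapsto\E\ip{v_i}{\Phi_i(o)}^2\big\|_{L_2(\mu)}\le C\sqrt N\kappa_i[v_i]^2 .
\end{equation}
Let $v$ be independent of $\Pi$, and let $\varphi$ be the function in \eqref{eq:dual}. The second-moment operator of $(\Pi-P)\mathsf J_{li}v_i$ is at most $K\mu(\varphi\,\Phi_l\otimes\Phi_l)$. By \eqref{eq:feat} and $KN=n$, its Hilbert--Schmidt norm is at most $Cn\kappa_i\kappa_l[v_i]^2$. Summing over edges in both directions, and treating $\mathsf b_i$ in the same way, we obtain
\begin{equation}\label{eq:noise}
[(\Pi-P)\mathsf Jv]\le C\sqrt n\sum_{i\to l}\sqrt{\kappa_i\kappa_l}\,[v_i],\qquad
[(\Pi-P)\mathsf b_i]^2\le Cn\kappa_i/\sqrt N .
\end{equation}

Let the superscripts ${\rm lo}$ and ${\rm hi}$ denote restriction to the low and the high levels. We separate out the additive noise at high levels,
\[
\zeta^r=-\frac1n\sum_{j\le r}(\Pi_j-P)\mathsf b^{\rm hi}.
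\]
For high $i$ we have $\E\,\zeta_i^r\otimes\zeta_i^r\preceq(C/N)\mu(\Phi_i\otimes\Phi_i)$. Thus $[\zeta_i^r]^2\le C\kappa_i/\sqrt N$, and \eqref{eq:noise} and \eqref{eq:w2} yield
\begin{equation}\label{eq:z1}
[(\Pi_r-P)\mathsf J\zeta^{r-1}]\le C\sqrt n\sum_{i\to l,\ i\text{ high}}\big(\kappa_i^2\kappa_l/\sqrt N\big)^{1/2}\ll\sqrt{n\epsilon}.
\end{equation}
We also have $\|\E\,\zeta_i^r\otimes\zeta_i^r\|_{\rm op}\le C/(N\omega_i)$. Cauchy--Schwarz and \eqref{eq:feat} give $J_{li}J_{li}^*\preceq(C/\omega_i)\mu(\Phi_l\otimes\Phi_l)$. Hence $[J_{li}\zeta_i^r]^2\le C\kappa_l/(\sqrt N\omega_i^2)$. Every neighbor $l$ of a high level is low, so \eqref{eq:slack} and \eqref{eq:w1} show that
\begin{equation}\label{eq:z2}
[J\zeta^r]\ll\sqrt\epsilon .
\end{equation}

\subsection*{The recursion}

Put $v^r=u^r-u^\circ-\zeta^r$ and $V=\max_{0\le r\le n}[v^r]$, which is finite. Then $v^0=-u^\circ$ and
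\begin{equation}\label{eq:rec}
v^r=(I-J/n)v^{r-1}-\frac1n\big(b^\circ+J\zeta^{r-1}+\mathsf e^r\big),\qquad
\mathsf e^r=(\Pi_r-P)(\mathsf b^{\rm lo}+\mathsf Ju^{r-1}).
\end{equation}
The $\mathsf e^r$ are martingale differences. Substitute $u^{r-1}=v^{r-1}+u^\circ+\zeta^{r-1}$ and apply \eqref{eq:noise} and \eqref{eq:z1}, together with \eqref{eq:slack}--\eqref{eq:w2}. This gives $[\mathsf e^r]\ll\sqrt n(\sqrt\epsilon+V)$.

Since $J$ is skew-adjoint, $\|I-J/n\|^2\le1+\|J\|^2/n^2\le1+1/n$. So the first $n$ powers of $I-J/n$ have norm at most $2$, however small the singular values of $J$ may be. Unrolling \eqref{eq:rec} yields
\[
V\le2\|u^\circ\|+2\|b^\circ\|+2\max_r[J\zeta^r]+\frac2{\sqrt n}\max_r[\mathsf e^r]\ll\sqrt\epsilon+V .
\]
Hence $V\le\sqrt\epsilon$ for large $n$. Let bars denote averages over $r=0,\dots,n-1$. Summing \eqref{eq:rec} over $r$ gives $J\bar v=v^0-v^n-b^\circ-J\bar\zeta-n^{-1}\sum_r\mathsf e^r$. We conclude that
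\begin{equation}\label{eq:main}
[\bar v]+[J\bar v]\le C\sqrt\epsilon .
\end{equation}

\subsection*{The score}

Since $\zeta^r$ lives on the high levels,
\[
z:=\hat u-u^\circ=\bar v-y,\qquad y=(\bar v+u^\circ)^{\rm hi},
\]
and $[y]+[z]\le C\sqrt\epsilon$. Let primes mark the independent second run. No edge joins two high levels, so $\ip{y_h}{\tilde By_q'}=0$. Therefore
\[
\ip{z_h}{Bz_q'}=\ip{z_h}{(B-\tilde B)z_q'}+\ip{z_h}{\tilde B\bar v_q'}-\ip{\tilde B^*\bar v_h}{y_q'} .
\]
Up to sign, $\tilde B\bar v_q'$ and $\tilde B^*\bar v_h$ are components of $J\bar v'$ and $J\bar v$. By \eqref{eq:ops} and \eqref{eq:main}, each of the three terms pairs independent vectors of norm $[\,\cdot\,]\le C\sqrt\epsilon$. With \eqref{eq:expand} and \eqref{eq:stat}, this gives
\begin{equation}\label{eq:bias}
\E\big|P[F\Gamma_a(\hat h,\hat q)]-P[F\Gamma_a(h^*,q^*)]\big|\le C\epsilon .
\end{equation}

Given the first $2n$ batches, the average of $\Pi_r[F\Gamma_a(\hat h,\hat q)]$ over the last $n$ has variance at most $(C/N)\,\mu\{(1+\hat h^2)(1+\hat q^2)\}$. The vector $\hat u$ has only low levels, and $[\hat u]\le C\sqrt\epsilon$. So \eqref{eq:dual} and \eqref{eq:w1} give $\|1+\E\hat h^2\|_{L_2(\mu)}\le C(1+\sqrt N\epsilon)$, and likewise for $\hat q$. By independence of $\hat h$ and $\hat q$ and by Cauchy--Schwarz, the expected conditional variance is at most $C(1+\sqrt N\epsilon)^2/N\le C\epsilon^2$.

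Finally, the average of $\Pi_r[F\bar\tau]$ is unbiased and has variance at most $C/N\le C\epsilon^2$. Combining these bounds with \eqref{eq:bias} for both arms proves $\E|K\hat\theta_G-K\theta_G|\le C\epsilon$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{The nets.} We use two classical entropy bounds \citep[see][]{kt}. A ball of radius $r$ in $C^{ds}([0,1]^d)$ has an $e$-net in the supremum norm, made of its own elements, of log-cardinality at most $C(r/e)^{1/s}$. A Hilbert ellipsoid with semi-axes at most $rj^{-1/(2p)}$ has an $e$-net of log-cardinality at most $C(r/e)^{2p}$.

Fix $\nu'\in(1/2,\nu)$. Approximate the $j$th coordinate of $\eta^h_a$ to within $ck^{-s_h}j^{-\nu'}$, with $c$ so small that the $\ell_2$ error is at most $k^{-s_h}$. The total log-cardinality is at most $Ck\sum_jj^{-1-(\nu-\nu')/s_h}\le Ck$. Doing this for both bridges and both arms, with $k=K_1,\dots,K_T$, produces $\mathcal N_1,\dots,\mathcal N_T$.

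Let $\lambda=\epsilon^{2/(1-2\beta)}$. Keeping the terms of $\tau^*$ with $\sigma_j\ge\lambda$ gives a function of $\mathcal C$-norm at most $M\lambda^{-\beta}$, at $L_2(P_X)$-distance at most $M\epsilon$ from $\tau^*$. Take a smallest $\epsilon$-net, for $\|\cdot\|_2$, of the ball of that radius in $\mathcal C$. This net does not depend on $P$. The two $L_2$ norms are equivalent, so its log-cardinality is at most $C(\lambda^{-\beta}/\epsilon)^{2p}=CK_*$. Since $|\tau^*|\le2M$, clipping the net to $[-2M,2M]$ produces $\mathcal L_{T+1}$.

A list has no more members than there were pilots to nominate them. So $\log|\mathcal L_{j+1}|\le C_2K_{j+1}$ in every round, for a constant $C_2$. Choose $C_0=96M^4(C_2+1)$, take $\delta$ from Proposition~\ref{prop}, and take $T>t/\delta$.

\paragraph{One match.} Condition on the rounds that precede round $j$. We have $K\le CK_*$ and $K/K_j\le Cn^{1/T}$. Some pilot in $\mathcal N_j$ is $C$-accurate at scale $K_j$; for $j=0$ it is the zero pilot. This pilot is $Cn^{t/T}$-accurate at scale $K$, so Proposition~\ref{prop} applies to it for large $n$. Consider the matches it conducts.

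Let $\tau_1$ be a member of $\mathcal L_{j+1}$ closest to $\tau^*$, at distance $r_{j+1}$, and let $\tau_2$ be another member. We treat the case in which $\tau_1$ is the first player, the other being symmetric. Since $\tau^*-\bar\tau=Df/2+(\tau^*-\tau_1)$, the numbers $\theta_G^0=(D/2)\E[\one_Gf^2]$ satisfy
\[
0\le\theta^0_G\le MD/K,\qquad \sum_G\theta_G^0\ge\frac D{2M},\qquad \sum_G|\theta_G-\theta_G^0|\le Mr_{j+1}.
\]
Clipping fixes $\theta_G^0$ and is $1$-Lipschitz. The clipped sum therefore has mean at least $D/(2M)-Mr_{j+1}-C\epsilon$. This is at least $D/(4M)$ once $D\ge C_3(r_{j+1}+\epsilon)$, for a suitable $C_3$.

The estimate $\hat\theta_G$ depends only on the restrictions of the Poisson batches to $\{X\in G\}$. The summands, of which there are at most $3K$, are thus independent, and each has range $2MD/K$. For such $D$, Hoeffding's inequality shows that $\tau_1$ loses with probability at most $\exp\{-K/(96M^4)\}$.

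\paragraph{All rounds.} By a union bound over $\tau_2$, the radius of $\tau_1$ is at most $C_3(r_{j+1}+\epsilon)$ except with probability $e^{-K_{j+1}}$. The radius of the nominee is no larger. Either the nominee is $\tau_1$, or one of the two beats the other, so their distance obeys the same bound. Hence
\[
r_j\le r_{j+1}+C_3(r_{j+1}+\epsilon).
\]
We have $r_{T+1}\le C\epsilon$, and the number of rounds is constant. So $\|\hat\tau-\tau^*\|_2=r_0\le C\epsilon$ except with probability $(T+1)\exp(-K_*^{1/T})+e^{-cn}$. Since $R(\hat\tau)\le Mr_0^2$, and $R(\hat\tau)\le16M^2$ always, we obtain $\E R(\hat\tau)\le C\epsilon^2$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $X$ be uniform. Restrict each proxy to two values with linearly independent features, labeled $\pm1$. Two coordinates of the feature map already span all functions of such a proxy. For large $M$, Assumption~\ref{a:bridge} thus holds as soon as the bridges have bounded H\"older norms in $x$. Assumption~\ref{a:cate} amounts to a bound on the norm of $\tau^*$ in the periodic Sobolev space $H^{dg}$.

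Fix a nonzero smooth $\chi$ with compact support in $(0,1)^d$ and $|\chi|\le1$. Divide $[0,1]^d$ into $K$ equal cubes with lower corners $x_j$, and for $\gamma\in\{\pm1\}^K$ let
\[
\chi_\gamma(x)=\sum_j\gamma_j\,\chi\{K^{1/d}(x-x_j)\}.
\]
For each $r>0$, the function $K^{-r}\chi_\gamma$ is bounded in $C^{dr}$ and in $H^{dr}$, uniformly in $K$ and $\gamma$. This follows by scaling when $dr$ is an integer, and by interpolation otherwise.

Let $\mathsf H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, which is jointly convex and subadditive over products. We use Assouad's lemma in the following form \citep[Theorem~2.12]{tsy}. Suppose that the data have law $Q_\gamma$, that the target is $b\chi_\gamma$, and that $\mathsf H^2(Q_\gamma,Q_{\gamma'})\le1$ whenever $\gamma,\gamma'$ differ in one coordinate. Then every estimator has maximal squared $L_2$ risk at least $cb^2$. Below, $c_1\le1/4$ is a small positive constant, and outcomes take the values $\pm1$.

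\paragraph{The exponent $\rho_0$.} Take $K\asymp n^{1/(2g+1)}$. Let $U=W=Z$ have conditional mean $2c_1K^{-g}\chi_\gamma(X)$, let $\E[Y(a)\mid U,X]=aU/2$, and let $A$ be an independent fair coin. Then $h^*=aw/2$, $q^*=2$ and $\tau^*=c_1K^{-g}\chi_\gamma$, so the law is in $\mathcal P$. Neighboring laws of the sample have $\mathsf H^2\le Cc_1^2nK^{-1-2g}\le1$. This gives the bound $cn^{-2\rho_0}$.

\paragraph{Scales for the exponent $\rho_1$.} It remains to treat $\rho_1<\rho_0$. In that case $s<1/4$, so the convention of Section~\ref{sec:tournament} has not altered $s_h$ or $s_q$. Put $\epsilon=n^{-\rho_1}$. Take $K=1$ if $\Delta=0$ and $K\asymp\epsilon^{-1/g}$ otherwise, and take $k\asymp n^2K^{-1-2t}$. In both cases
\begin{equation}\label{eq:scales}
k^{-s}K^{-t}\asymp\epsilon\le CK^{-g}.
\end{equation}
From $\rho_1<\rho_0$ we get $K\le Cn\epsilon^2$, that is, $K^{1+2t}\le Cnk^{-2s}$. Hence $k^{1-2s}\ge cn$. In particular $k\to\infty$, and both $K$ and $k$ can be taken to be $d$th powers of integers.

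Choose a smooth $\upsilon$, supported in $[-1,1]^d$, for which $\sum_{i\in\mathbb Z^d}\upsilon(x-i)^2$ is a positive constant and $\sum_i|\upsilon(x-i)|\le1/8$. Such a function is obtained by dividing a bump that is positive on $(-1,1)^d$ by the root of the sum of its squared translates, and rescaling. With independent $\lambda_i$ uniform on $[-1,1]$, set
\[
\xi(x)=\sum_i\lambda_i\upsilon(k^{1/d}x-i),\qquad \vartheta=c_1K^{-t}\chi_\gamma,\qquad \alpha=k^{-s}.
\]
For each $x$, the variable $\xi(x)$ is symmetric and continuously distributed, with a variance $c_0>0$ that depends on neither $x$ nor $n$. By Fubini's theorem, for almost every $\lambda$ we have $\xi\ne0$ almost everywhere. The functions $\alpha\xi$ and $\alpha\xi^2$ are bounded in $C^{ds}$. The function $\vartheta$ is bounded in $C^{dt}$, and hence in $C^{ds}$.

\paragraph{A rough outcome bridge.} Suppose $s_h=s$. Let $U=W$ and draw $(A,W,Z)$ from \eqref{eq:example}. Given $(U,X)$, draw the potential outcomes independently of $(A,Z)$, with means $h^*(U,a,X)$, where
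\[
h^*(w,a,x)=a\alpha\{\xi w+\vartheta(c_0-\xi^2)/2\},\qquad q^*(z,a,x)=2+(2a-1)\vartheta z .
\]
Assumption~\ref{a:id} holds by construction and by the calculation following \eqref{eq:example}. The bridges have the required smoothness. Since $\E[W\mid X]=\vartheta\xi/2$, the CATE is $\tau^*=\alpha c_0\vartheta/2$. Given $X$, the probability of $(a,w,z,y)$ is
\[
\tfrac1{16}\{1+\xi wz+(1-a)\vartheta\xi w\}\{1+yh^*(w,a,X)\}.
\]
Its average over $\lambda$ is $(1+a\alpha c_0yz)/16$, which does not involve $\gamma$.

\paragraph{A rough treatment bridge.} Suppose $s_q=s$. Let $U=Z$ be a fair sign independent of $X$, and put $m_z=\xi z-\alpha c_0$. Given $Z=z$ and $X$, draw $A$, $(W,Y(1))$ and $Y(0)$ independently, with $Y(0)$ a fair sign and
\[
P(A=a\mid z,X)=\tfrac12\{1+(2a-1)\alpha\xi z\},\qquad P(W=w,Y(1)=y\mid z,X)=\tfrac14(1+wm_z+y\vartheta m_z).
\]
The conditional independences in Assumption~\ref{a:id} hold by construction. Completeness holds because $m_1\ne m_{-1}$ wherever $\xi\ne0$. The bridges are
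\[
h^*(w,a,x)=a\vartheta w,\qquad q^*(z,a,x)=2/\{1+(2a-1)\alpha\xi z\},
\]
and they have the required smoothness. The CATE is $\tau^*=-\alpha c_0\vartheta$. Given $X$, the probability of $(a,w,z,y)$ is
\[
\tfrac1{16}\{1+(2a-1)\alpha\xi z\}(1+wm_z+ay\vartheta m_z).
\]
Its average over $\lambda$ does not involve $\gamma$, because $\E_\lambda[(1+\alpha\xi z)m_z]=0$.

\paragraph{Comparing the mixtures.} In both constructions $\tau^*=b\chi_\gamma$ with $|b|\asymp\epsilon$, and $\tau^*$ does not depend on $\lambda$. By \eqref{eq:scales}, the law lies in $\mathcal P$ for almost every $\lambda$. Let $Q_\gamma$ be the law of the sample averaged over $\lambda$. The maximal risk over $\mathcal P$ is at least the maximal risk over the $Q_\gamma$.

Let $\gamma,\gamma'$ differ only on cube $j$, and condition on $X_1,\dots,X_n$. Call an observation \emph{isolated} if no other covariate point lies within supremum distance $2k^{-1/d}$ of it. An isolated observation shares none of its $\lambda_i$ with any other observation. It is therefore independent of the rest, with the same law under both mixtures, and it contributes nothing to $\mathsf H^2$.

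For the remaining observations we use joint convexity to fix $\lambda$, and then subadditivity. The conditional probabilities displayed above are bounded away from zero. Replacing $\gamma$ by $\gamma'$ changes them by at most $Cc_1K^{-t}$ on cube $j$, and not at all elsewhere. The expected number of non-isolated observations in that cube is at most $Cn^2/(Kk)$. Averaging over the covariates gives
\[
\mathsf H^2(Q_\gamma,Q_{\gamma'})\le Cc_1^2K^{-2t}\frac{n^2}{Kk}\le Cc_1^2\le1
\]
for $c_1$ small enough. Assouad's lemma now yields the lower bound $c\epsilon^2=cn^{-2\rho_1}$.\qed

\end{document}
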